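# The Optimal Cost Guarantee for Anomaly Detection with Label-Free Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomaly detector with a reject option passes its doubtful cases to a person. Without labels, doubt can be measured through the probability $p$ that a retrained detector would flag the example. Perini and Davis reject unstable predictions and bound the resulting cost. However, their bound does not say that rejecting is cheaper than not rejecting, and sometimes it is not. In this paper, we determine the largest saving that can be guaranteed. Suppose that the detector is trained on $n$ examples and that $m$ more unlabeled examples are available. We prove that no label-free method can guarantee, for every detector, a nonnegative saving that exceeds

$$\Big(1-\frac{c_r}{c_{fp}}-\frac{c_r}{c_{fn}}\Big)\min\Big\{c_{fp}\big(p-p^{1+m/n}\big),\ c_{fn}\big(1-p-(1-p)^{1+m/n}\big)\Big\}$$

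at any $p$, where $c_{fp},c_{fn},c_r$ are the costs of a false positive, a false negative and a rejection. For $m=0$ this is zero. Whenever $m$ divides $n$, a cross-validation rejector saves at least this amount for every detector, distribution, test example and label. The proof rests on a sharp two-sided form of the Loomis–Whitney inequality.

## 1 Introduction

Anomaly detectors look for rare events, such as faults and fraud, and are usually trained without labels. Their mistakes are expensive. Learning to Reject [3] limits the damage by letting the model abstain, in which case a person decides at a smaller cost. Abstaining pays off only if the rejected predictions are wrong often enough, and checking this appears to need labels.

Perini and Davis [1] proposed RejEx, which avoids labels by rejecting the predictions that the ExCeeD metric [2] finds unstable under retraining. They bound its rejection rate and its expected cost. They also point out a limitation: RejEx can make an accurate detector more expensive, and does so in about 5% of their experiments. Hence, a user who turns on the reject option has no assurance that it helps.

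This paper determines how far their cost guarantee can be improved. We compare a rejector with the same detector used without rejection, and ask for a saving that holds *whatever the labels are*. We make three contributions. First, we bound the saving that any label-free method can guarantee. If only the training set is available, the bound is zero, so the limitation of RejEx cannot be repaired for all detectors by a better metric or threshold. Second, we show that one spare fold of unlabeled data changes this. A simple rejector then never increases the expected cost, and its saving is an explicit multiple of its rejection rate. Third, we prove that this rejector meets our bound exactly, for all costs, all stability values and any number of folds. This last step needs an inequality for product measures that, to our knowledge, is new.

## 2 Preliminaries and notation

**Anomaly detection.** A test example $X$ has a label $Y\in\{0,1\}$, and the contamination factor $\gamma=\mathbb P(Y=1)\in(0,1/2)$ is known. We observe a training set of $n$ examples and a *spare set* of $m\ge0$ examples. All are unlabeled independent copies of $X$, independent of $(X,Y)$. A *detector* is any measurable, possibly randomized, procedure that maps the training set and a test example to a prediction $\hat Y\in\{0,1\}$. This covers fitting a score and thresholding it at a training quantile.

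**Stability.** Let $p(x)=\mathbb P(\hat Y=1\mid X=x)$, where the probability is over the training set and the detector's randomness. The confidence in [1] is $|2p-1|$, with $p$ replaced by ExCeeD's estimate. We use the true $p$ to state guarantees. Our rejector does not need to know it.

**Learning to Reject.** A *rejector* outputs $\tilde Y\in\{0,1,®\}$, where ® denotes rejection. It may use the test example, all $n+m$ examples, the trained model, the detector's code, $\gamma$, the costs and its own randomness. It may even overrule $\hat Y$, so methods such as bagging are included. Given positive costs, the expected cost per example is

$$\mathcal C(\tilde Y)=c_{fp}\,\mathbb P(\tilde Y=1,Y=0)+c_{fn}\,\mathbb P(\tilde Y=0,Y=1)+c_r\,\mathbb P(\tilde Y=®).$$

We use joint probabilities, so that always predicting normal costs $\gamma c_{fn}$, as in [1]. We also keep their constraint $c_r\le\min\{(1-\gamma)c_{fp},\gamma c_{fn}\}$, which implies

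$$\kappa:=1-\frac{c_r}{c_{fp}}-\frac{c_r}{c_{fn}}\ge0 .$$

**The existing cost bound.** Theorem 3.8 of [1] bounds the cost by a number computed without labels. Bounds of this form cannot go below $c_r$: if $Y$ is independent of $X$, every output costs at least $c_r$ on average. Rejecting everything already attains $c_r$. An informative improvement must therefore be relative to something that depends on the labels, and we use the detector's own cost $\mathcal C(\hat Y)$.

## 3 Methodology

We study the following problem.

***Given:*** A detector, $n$ training examples, $m$ spare examples, and the three costs;

***Do:*** Find a label-free rejector whose guaranteed saving over the detector is as large as possible.

**Definition 3.1 (Guarantee).** A measurable function $G:[0,1]\to[0,\infty)$ is a *guarantee* if every detector has a rejector such that, for every distribution of $(X,Y)$ with contamination $\gamma$,

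$$\mathcal C(\tilde Y)\le\mathcal C(\hat Y)-\mathbb E\,G(p(X)). \tag{1}$$

Requiring $G\ge0$ means that rejection never hurts. Throughout, we write

$$B=1+\frac mn,\qquad \alpha(p)=p-p^B,\qquad \beta(p)=\alpha(1-p).$$

**Theorem 3.2 (Optimal guarantee).** *Let*

$$G^*(p)=\kappa\min\{c_{fp}\,\alpha(p),\ c_{fn}\,\beta(p)\}.$$

*(a) For all $n\ge1$ and $m\ge0$, every guarantee satisfies $G\le G^*$ on $[0,1]$.*

*(b) If $m\ge1$ divides $n$, then $G^*$ is a guarantee. One rejector achieves it for all detectors. This rejector never overrules a prediction, and it satisfies (1) conditionally on each test example and its label.*

Thus, when $m$ divides $n$, the guarantees are exactly the nonnegative measurable functions below $G^*$. We prove (a) in Sec. 3.1, define the rejector in Sec. 3.2, and prove (b) in Sec. 3.3.

### 3.1 Bounding the Saving of Any Rejector

Intuitively, a detector may be unstable because it reacts to a rare kind of training example. If no such example has been observed, the rejector cannot tell this detector from one that is stable and correct, so it must accept.

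*Proof of Theorem 3.2(a).* Fix $p\in(0,1)$ and set $\pi=1-p^{1/n}$. Choose $0<\delta<\min\{\gamma,1-\pi\}$ so small that $\eta:=\delta/(1-\gamma)\le c_r/c_{fn}$.

**Construction.** An example consists of a position, uniform on $[0,1]$, and a binary mark. Split the positions into $S_1=[0,\gamma-\delta)$, $U=[\gamma-\delta,\gamma]$ and $S_0=(\gamma,1]$. The detector always flags $S_1$ and never flags $S_0$. It flags $U$ exactly when no training example is marked.

We use two distributions of $X$. Under $Q_0$, no example is marked. Under $Q_\pi$, examples in $U$ are unmarked, and the others are marked with probability $\pi/(1-\delta)$. Hence, under $Q_\pi$, a mark has probability $\pi$ and $p(x)=p$ on $U$.

We also use two labelings, both with contamination $\gamma$:

- $L_1$: the anomalies are $S_1\cup U$.
- $L_0$: all of $S_1$ is anomalous, all of $U$ is normal, and an example in $S_0$ is anomalous with probability $\eta$.

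Because $\kappa\ge0$, we have $\eta c_{fn}\le c_r\le(1-\eta)c_{fp}$. So, under both labelings, the detector already takes a cheapest action outside $U$. Any saving must come from $U$.

**The rejector must sometimes accept.** Take a rejector that satisfies (1). Under $Q_0$ and $L_1$, the detector has zero cost. This forces $G(0)=G(1)=0$, and it forces $\tilde Y=1$ almost surely when $X\in U$.

Under $Q_\pi$, all $n+m$ examples are unmarked with probability $(1-\pi)^{n+m}=p^B$. Given this event and $X\in U$, the law of the rejector's input is absolutely continuous with respect to its law under $Q_0$. Hence, the rejector again outputs $1$. Writing

$$a_y=\mathbb P(\hat Y=y\mid X\in U)-\mathbb P(\tilde Y=y\mid X\in U)$$

under $Q_\pi$, we obtain $a_1\le p-p^B=\alpha(p)$.

**Comparing the labelings.** The numbers $a_0,a_1$ do not depend on the labeling, and the rejection probability on $U$ is $a_0+a_1$. Applying (1) under $L_0$ and $L_1$, and dividing by $\delta$, gives

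$$G(p)\le c_{fp}a_1-c_r(a_0+a_1),\qquad G(p)\le c_{fn}a_0-c_r(a_0+a_1). \tag{2}$$

Average these with weights $1-c_r/c_{fn}$ and $c_r/c_{fn}$. The term $a_0$ cancels, which leaves $G(p)\le\kappa c_{fp}a_1\le\kappa c_{fp}\alpha(p)$.

For the second bound, set $\pi=1-(1-p)^{1/n}$, choose $\delta$ as before, and let the detector flag $U$ exactly when *some* training example is marked. Under $Q_0$ and $L_0$, it is correct on $U$ and optimal elsewhere, so the rejector must output $0$ on $U$. The same argument gives $a_0\le\beta(p)$ under $Q_\pi$. Averaging (2) with weights $c_r/c_{fp}$ and $1-c_r/c_{fp}$ yields $G(p)\le\kappa c_{fn}\beta(p)$. ∎

*Remark.* The first mechanism is that of a classical detector, which flags $x$ when no training example lies within a fixed distance of it. The marked examples play the role of the neighbors of $x$.

### 3.2 Rejecting through Cross-Validation

Let $n=km$ and $r=k+1$. Our rejector is called **RejFold**. It splits the training set at random into $k$ folds of size $m$, and uses the spare set as fold $r$. For each $i\le k$, it trains model $i$ on all folds except fold $i$, in random order and with fresh randomness. Model $r$ is the deployed model, whose prediction is $\hat Y$.

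For a test example $x$, let $V$ be the fraction of the $r$ models that flag $x$, and let

$$W=\min\{c_{fp}V,\ c_{fn}(1-V)\}.$$

RejFold rejects with probability

$$\frac{W}{c_{fp}V}\quad\text{if }\hat Y=1,\qquad\qquad \frac{W}{c_{fn}(1-V)}\quad\text{if }\hat Y=0,$$

and otherwise returns $\hat Y$. These probabilities balance the rejected positive and negative predictions so that the unknown label cancels.

**Theorem 3.3 (Exact saving).** *For every test example $x$ and either label, RejFold lowers the expected cost by exactly $\kappa\,\mathbb E[W\mid X=x]$. Hence, if $\mathcal R$ is its rejection rate,*

$$\mathcal C(\tilde Y)=\mathcal C(\hat Y)-\Big(\frac{c_{fp}c_{fn}}{c_{fp}+c_{fn}}-c_r\Big)\mathcal R .$$

*Proof.* Fix $x$. The $r$ predictions are exchangeable, so $\mathbb P(\hat Y=1\mid V)=V$. Let $a_y$ be the probability that $\hat Y=y$ and $x$ is rejected. Then $c_{fp}a_1=c_{fn}a_0=\mathbb EW$.

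The saving is $c_{fp}a_1-c_r(a_0+a_1)$ if $x$ is normal, and $c_{fn}a_0-c_r(a_0+a_1)$ if it is anomalous. Both equal $\kappa\,\mathbb EW$. Finally, $a_0+a_1=(1/c_{fp}+1/c_{fn})\,\mathbb EW$, and averaging over $x$ gives the identity. ∎

Neither $\mathcal C(\hat Y)$ nor $\mathcal C(\tilde Y)$ is determined by unlabeled data, but their difference is.

### 3.3 Lower Bounding the Disagreement among the Folds

It remains to show that the models disagree often enough, although any two of them share all but one fold. The next theorem shows that the two detectors of Sec. 3.1 are the ones that best conceal their instability.

**Theorem 3.4 (Two-sided Loomis–Whitney inequality).** *Let $r\ge2$ and $B=r/(r-1)$. Let $E,A_1,\dots,A_r$ be events determined by independent variables $\xi_1,\dots,\xi_r$, where $A_i$ does not depend on $\xi_i$. Set*

$$a=\frac1r\sum_i\mathbb P(A_i),\qquad u=\frac1r\sum_i\mathbb P(A_i\setminus E),\qquad v=\frac1r\sum_i\mathbb P(E\setminus A_i).$$

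*Then, for every $K>0$,*

$$u+Kv\ \ge\ \min\{\alpha(a),\ K\beta(a)\}.$$

The full proof is in the Supplement. It deforms the events, without increasing the gap between the two sides, until each $A_i$ contains $E$ or is contained in $E$. The coordinates then form two groups, and the problem becomes two-dimensional.

The inequality is sharp for all $r$, $a$ and $K$. Mark the coordinates independently with a common probability. If $E$ says that no coordinate is marked, and $A_i$ that no coordinate other than $i$ is marked, then $(u,v)=(\alpha(a),0)$. The complementary events have $(u,v)=(0,\beta(a))$, for their own value of $a$.

*Proof of Theorem 3.2(b).* Fix $x$ and write $p=p(x)$. Let $\xi_i$ consist of fold $i$ together with the ordering and randomness used by model $i+1$, with indices taken modulo $r$. Let $A_i$ be the event that model $i$ flags $x$. Then $A_i$ does not depend on $\xi_i$, $a=p$, and $r/(r-1)=1+m/n$.

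Take $E=\{V>K(1-V)\}$. Because $u=\mathbb E[V\mathbf 1_{E^c}]$ and $v=\mathbb E[(1-V)\mathbf 1_E]$, Theorem 3.4 gives

$$\mathbb E\min\{V,\ K(1-V)\}\ge\min\{\alpha(p),\ K\beta(p)\}. \tag{3}$$

With $K=c_{fn}/c_{fp}$, this yields $\kappa\,\mathbb EW\ge G^*(p)$. Theorem 3.3 completes the proof. ∎

### 3.4 Splitting the Saving between the Classes

A user may prefer to direct the saving to one class, for example to reduce the cost of false alarms without paying more for anomalies. Every fixed split also has an exact optimum.

**Corollary 3.5.** *Fix weights $w_0,w_1\ge0$, not both zero, and replace the last term of (1) by $\mathbb E[w_YG(p(X))]$. Let*

$$h_1=(c_{fn}-c_r)w_0+c_rw_1,\qquad h_0=c_rw_0+(c_{fp}-c_r)w_1.$$

*Then Theorem 3.2 holds with $G^*=\kappa\,c_{fp}c_{fn}\min\{\alpha/h_1,\ \beta/h_0\}$.*

*Proof.* Note that $h_0,h_1>0$ and $(c_{fp}-c_r)(c_{fn}-c_r)-c_r^2=\kappa c_{fp}c_{fn}$.

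For (a), the left sides of (2) become $w_0G(p)$ and $w_1G(p)$. The same two averages give $h_yG(p)\le\kappa c_{fp}c_{fn}a_y$ for $y=1$ and $y=0$. The bounds on $a_1$ and $a_0$ are unchanged.

For (b), set $W=\min\{V/h_1,(1-V)/h_0\}$. Reject with probability $h_1W/V$ if $\hat Y=1$, and $h_0W/(1-V)$ if $\hat Y=0$. Then $a_y=h_y\mathbb EW$, so the saving under label $y$ equals $w_y\kappa c_{fp}c_{fn}\mathbb EW$. Now apply (3) with $K=h_1/h_0$. ∎

## 4 Related work

Three lines of research are closest to this paper.

**1) Rejecting unstable predictions.** The setting and the use of stability come from [1, 2]. Selective ensembles [10] abstain to make predictions consistent across training runs. Lee and Kang [11] derive a closed-form approximation to the resampling variance of out-of-distribution scores, and evaluate abstention by the instability of the accepted examples. These works do not guarantee a lower cost under the true labels.

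**2) Label-free guarantees and their limits.** It is well known that disagreement gives a label-free lower bound on error [12], and that averaging lowers squared error by a label-free amount [13]. Theorem 3.3 applies this idea to rejection. For two folds and equal error costs, it is the familiar fact that one of two disagreeing models is wrong. Safe semi-supervised learning [14] also asks that unlabeled data never hurt, but it starts from some labels. Balsubramani [15] derives minimax abstention rules from known bounds on the errors of an ensemble's members. The rare-example device in Sec. 3.1 goes back to Bahadur and Savage [16], and Kim and Barber [17] use it to limit black-box tests of stability. Our contribution is to identify the optimal saving.

**3) Projection inequalities.** The Loomis–Whitney inequality [4, 5] gives the cases $v=0$ and $u=0$ of Theorem 3.4. Ellis et al. [6] describe the sets for which that inequality is nearly tight. For $r=3$, $K=1$ and events that describe the edges of a graph on three random vertices, our theorem is the asymptotic form of the Ahlswede–Katona theorem [7]. The Kleitman–West problem [8] is a related hypergraph question about pairwise disagreement. Theorem 3.4 allows any $r$ and $K$ and assumes no symmetry. Its proof starts with a standard monotone rearrangement, as in [18].

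## 5 Consequences

We use the closed forms to answer three questions, with $n=km$ throughout.

**Q1. How much is a spare fold worth?** Let $c_{fp}=c_{fn}=1$ and $q=\max\{p,1-p\}$. By Lemma A.1(P2),

$$G^*(p)=(1-2c_r)\big(q-q^{1+1/k}\big).$$

By Theorem 3.2(a), no amount of spare data can guarantee more than $(1-2c_r)(1-q)$. The table shows the share of this ceiling that RejFold guarantees.

| Training : spare | $p=0.5$ | $p=0.1$ | $p\to0$ |
|---|---|---|---|
| 50 : 50 | 50.0% | 90.0% | 100% |
| 80 : 20 | 15.9% | 23.4% | 25.0% |
| 90 : 10 | 7.4% | 10.5% | 11.1% |

**Q2. How far can the cost of false alarms fall?** Take the main cost setting of [1], namely $c_{fp}=c_{fn}=1$ and $c_r=\gamma$. Suppose that the spare fold is at least a fraction $\gamma$ of all the data, so that $k\le(1-\gamma)/\gamma$. Lemma A.1(P2) gives $\alpha\le k\beta$. Hence, Corollary 3.5 with $(w_0,w_1)=(1,0)$ lowers the expected cost of a normal example from $p$ to at most

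$$\frac{\gamma\,p+(1-2\gamma)\,p^{1+1/k}}{1-\gamma},$$

while the expected cost of every anomaly stays the same. As $p\to0$, the ratio of this bound to the original cost tends to $\gamma/(1-\gamma)$. The bound cannot be improved at any $p$.

**Q3. Would a variance bound suffice?** For a deterministic symmetric detector, $V$ is a U-statistic. Hoeffding's variance bound [9] then gives $\mathbb E[V(1-V)]\ge p(1-p)/r$, and hence $\mathbb EW\ge\min\{c_{fp},c_{fn}\}\,p(1-p)/r$. When $c_{fn}\ge kc_{fp}$ and $p\to0$, this falls short of (3) by a factor $r$. The sharp inequality therefore matters most when missed anomalies are expensive.

## 6 Conclusion and Limitations

We asked how much a reject option can be guaranteed to save without labels. With the training set alone, no positive saving can be guaranteed for all detectors. With one spare fold, the answer is exactly $G^*$, and it is attained by $k$ additional fits of the detector.

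**Limitations.** Theorem 3.2(a) holds for every $m$, but for $m\ge1$ we prove that it is attained only when $m$ divides $n$. The guarantees are in expectation over the training data, and they compare with the detector trained on $n$ examples, not on all $n+m$. Optimality is in the worst case over detectors, so a particular detector may allow a larger saving. Finally, errors that survive every retraining are not reduced, and we have not evaluated RejFold on benchmark data.

# Supplement

## A Theoretical Results

We prove Theorem 3.4 after three lemmas. We rely on the classical inequality in the following form.

**Loomis–Whitney inequality [4, 5].** *In a product of $d\ge1$ probability spaces, let $F$ have positive probability. For each $i$, let $F_i\supseteq F$ be an event that does not depend on coordinate $i$. Then $\prod_i\mathbb P(F_i)\ge\mathbb P(F)^{d-1}$.*

Fix $r\ge2$ and $K>0$. Write $k=r-1$, $\varepsilon=B-1=1/k$ and $\rho=1/B$. Let $\Delta=\min\{\alpha,K\beta\}$ on $[0,1]$, and $\Delta=0$ elsewhere. Define

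$$\Phi(b,u,v)=u+Kv-\Delta(b+u-v).$$

In Theorem 3.4 we have $a=b+u-v$ with $b=\mathbb P(E)$, so the claim is $\Phi(b,u,v)\ge0$. For any triple $(b,u,v)$ with $u,v\ge0$, we write $a=b+u-v$ and $J=u+Kv$. If $a\notin(0,1)$, then $\Phi\ge0$ trivially. If $a\in(0,1)$, it suffices to show

$$\frac u{\alpha(a)}+\frac v{\beta(a)}\ge1. \tag{4}$$

Firstly, we collect some elementary properties.

**Lemma A.1.** *The following hold.*

- *P1. $\Delta$ is Lipschitz with slopes in $[-K,1]$. Hence, $\Phi$ is nondecreasing in $u$ and in $v$.*
- *P2. On $(0,1)$, both $\beta(a)/a$ and $\alpha(a)/\beta(a)$ are nonincreasing. The latter tends to $k$ as $a\to0$ and equals $1$ at $a=1/2$.*
- *P3. On $(0,1)$, $\ \dfrac1{\alpha(a)}\ge\dfrac1a+\dfrac k{1-a}\ $ and $\ \dfrac1{\beta(a)}\ge\dfrac ka+\dfrac1{1-a}$.*

*Proof.* For P1, $\Delta$ is concave on $[0,1]$ and satisfies $0\le\Delta(a)\le\min\{a,K(1-a)\}$ there.

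For P2, $\beta$ is concave with $\beta(0)=0$, which gives the first claim. Next, $\alpha(a)=a(1-a)\ell(a)$ with $\ell(a)=(1-a^\varepsilon)/(1-a)$. This is a chord slope of the concave function $a^\varepsilon$, so it is nonincreasing, from $1$ to $\varepsilon$. The remaining claims follow from $\alpha(a)/\beta(a)=\ell(a)/\ell(1-a)$.

For P3, Bernoulli's inequality gives $a^{-\varepsilon}-1\le\varepsilon(1/a-1)$. Thus,

$$\frac a{\alpha(a)}=1+\frac1{a^{-\varepsilon}-1}\ge1+\frac{ka}{1-a}.$$

Replacing $a$ by $1-a$ gives the bound for $\beta$. ∎

Secondly, we recall a standard extreme-point argument.

**Lemma A.2.** *Let $L$ be a linear function and $J$ a concave function of a distribution on a finite set. Any distribution can be replaced by one supported on at most two points, with the same $L$ and no larger $J$. The same holds on any measurable space if $L$ and $J$ are integrals of bounded functions.*

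*Proof.* The distributions with a given $L$ form a polytope, cut from the simplex by one linear equation. Its vertices have at most two nonzero entries, and a concave function is minimized at a vertex. The second case reduces to the first, because the mean of a bounded random vector in $\mathbb R^2$ is a convex combination of finitely many of its values. ∎

Thirdly, we solve a two-dimensional problem. Let $\varphi(s)=s^\rho-s$, which is concave on $[0,1]$ and vanishes at both ends.

**Lemma A.3.** *Let $\zeta,\omega$ be independent variables with finitely many values, and let $E$ be determined by them. Set*

$$b=\mathbb P(E),\qquad u=\mathbb E\,\varphi\big(\mathbb P(E\mid\omega)\big),\qquad v=\mathbb E\,\varphi\big(\mathbb P(E^c\mid\zeta)\big).$$

*Then $\Phi(b,u,v)\ge0$.*

*Proof.* We **(a)** make the sections of $E$ nested, **(b)** reduce to a rectangle, and **(c)** check (4) for rectangles.

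**(a)** Replace $\zeta$ by an independent uniform variable $Z$ on $(0,1]$, and $E$ by $E^*=\{Z\le\mathbb P(E\mid\omega)\}$. This preserves $b$ and $u$. For a real $t$, let $H=\{\mathbb P(E\mid\zeta)>t\}$. Since $H$ is independent of $\omega$,

$$\mathbb P(E\cap H)\le\mathbb E\min\{\mathbb P(H),\mathbb P(E\mid\omega)\}=\mathbb P\big(E^*\cap\{Z\le\mathbb P(H)\}\big).$$

Subtracting $t\,\mathbb P(H)$ from both sides shows that

$$\mathbb E\big(\mathbb P(E\mid\zeta)-t\big)_+\le\mathbb E\big(\mathbb P(E^*\mid Z)-t\big)_+ .$$

The two conditional probabilities have the same mean, so the second dominates the first in convex order. Hence, $v$ does not increase, and by P1 neither does $\Phi$. The sections of $E^*$ are nested. Only finitely many intervals of $Z$ matter, so we may again assume that both variables have finitely many values.

**(b)** Keep the set $E$ fixed and vary the law of $\omega$. Then $b$ and $u$ are linear, and $v$ is concave. So $J$ is concave and $L=J+Ka=Kb+(1+K)u$ is linear. By P1, $\Phi=J-\Delta((L-J)/K)$ is nondecreasing in $J$ for fixed $L$. Lemma A.2 therefore lets us assume that $\omega$ takes at most two values.

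Now vary the law of $\zeta$. Then $b$ and $v$ are linear, and $u$ is concave. This time $L=a-J=b-(1+K)v$ is linear, and $\Phi=J-\Delta(L+J)$ is nondecreasing in $J$. So we may also assume that $\zeta$ takes at most two values.

A subset of a $2\times2$ grid with nested sections is a rectangle or the complement of one. Complementing $E$ and exchanging $\zeta$ with $\omega$ maps $(a,u,v)$ to $(1-a,v,u)$, which preserves (4). Thus, it suffices to prove (4) for rectangles with $a\in(0,1)$.

**(c)** Let the sides of the rectangle have probability $s$ under $\zeta$ and $t$ under $\omega$. Then

$$b=st,\qquad u=t\varphi(s),\qquad v=s\varphi(1-t).$$

If $st=0$, then $a=0$. If $t=1$, then $a=s^\rho$ and $u=\alpha(a)$, so (4) holds. Otherwise, set $\tau=1-(1-t)^\rho\in(0,1)$. Then $\varphi(1-t)=t-\tau=\beta(\tau)$, and $s\le s^\rho$ gives

$$a=ts^\rho-s(t-\tau)\ge s^\rho\tau. \tag{5}$$

Let $g(a)=1+a/\beta(a)$, and note that $v\,g(\tau)=st=b$. Using $a=b+u-v$, we obtain

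$$\frac ab\Big(\frac u{\alpha(a)}+\frac v{\beta(a)}-1\Big)=\frac ub\cdot\frac{a^\varepsilon}{1-a^\varepsilon}+\frac{g(a)}{g(\tau)}-1. \tag{6}$$

By P2, $g$ is nondecreasing, so (6) is nonnegative when $a\ge\tau$.

Suppose that $a<\tau$. Because $1-\rho=\rho\varepsilon$, Eq. (5) gives $u/b=s^{-\rho\varepsilon}-1\ge(\tau/a)^\varepsilon-1$. Moreover, $g(a)(1-a^\varepsilon)=1-a^\varepsilon+\alpha(a)/\beta(a)$ is nonincreasing by P2. The right side of (6) is therefore at least

$$\frac{\tau^\varepsilon-a^\varepsilon}{1-a^\varepsilon}+\frac{1-\tau^\varepsilon}{1-a^\varepsilon}-1=0. \qquad ∎$$

Finally, we reduce the general case to Lemma A.3.

*Proof of Theorem 3.4.* We proceed in five steps.

**(a) Making the events monotone.** For $j=1,\dots,r$ in turn, replace $\xi_j$ by an independent uniform variable $Z_j$ on $(0,1]$. At the same time, replace each $F\in\{E,A_1,\dots,A_r\}$ by

$$F^*=\{Z_j\le\mathbb P(F\mid\xi_{-j})\},$$

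where $\mathbb P(F\mid\xi_{-j})$ is the measure of the section of $F$ at the other coordinates.

This preserves the probability of each event, and $A_i$ still does not depend on coordinate $i$. Each event becomes decreasing in coordinate $j$ and stays decreasing in the earlier coordinates. For any two of the events,

$$\mathbb P(F_1^*\setminus F_2^*)=\mathbb E\big(\mathbb P(F_1\mid\xi_{-j})-\mathbb P(F_2\mid\xi_{-j})\big)_+\le\mathbb P(F_1\setminus F_2).$$

So $a$ is preserved and $J$ does not increase.

**(b) Making the coordinates binary.** With the sets fixed, $a$ and $J$ are integrals of bounded functions with respect to the law of any one coordinate. Apply Lemma A.2 with $L=a$ to each coordinate in turn. After renaming values, $\xi_i\in\{0,1\}$ and $E$ is increasing. Write $q_i=\mathbb P(\xi_i=1)\in[0,1]$.

Let $E_i^+$ and $E_i^-$ be the events that $E$ holds after setting $\xi_i$ to $1$ and to $0$, respectively. Thus, $E_i^-\subseteq E\subseteq E_i^+$. Define

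$$I_i=\mathbb P(E_i^+\setminus E_i^-),\qquad \sigma_i=\mathbb P(A_i\mid E_i^+\setminus E_i^-),$$

with $\sigma_i=0$ if $I_i=0$. On $E_i^+\setminus E_i^-$, the event $E$ holds exactly when $\xi_i=1$. Neither this set nor $A_i$ depends on $\xi_i$. Hence,

$$\mathbb P(A_i\setminus E)\ge\sigma_i(1-q_i)I_i,\qquad \mathbb P(E\setminus A_i)\ge(1-\sigma_i)q_iI_i .$$

By P1, it suffices to prove $\Phi\ge0$ for all $q,\sigma\in[0,1]^r$, where from now on

$$b=\mathbb P(E),\qquad u=\frac1r\sum_i\sigma_i(1-q_i)I_i,\qquad v=\frac1r\sum_i(1-\sigma_i)q_iI_i. \tag{7}$$

Because $I_i$ does not depend on $q_i$, both $a$ and $J$ are affine in each of the $2r$ parameters separately.

**(c) Moving each $\sigma_i$ to $0$ or $1$.** Suppose that $0<\sigma_i<1$. Keep $q_i$ fixed and set $\lambda=1-(1+K)q_i$. By (7),

$$\frac{\partial a}{\partial\sigma_i}=\frac{I_i}r,\qquad \frac{\partial J}{\partial\sigma_i}=\lambda\frac{I_i}r .$$

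So $J-\lambda a$ does not depend on $\sigma_i$, whatever the values of $q_j$ for $j\ne i$.

Let $a^\circ$ be the current value of $a$, and pick $j\ne i$. We vary $q_j$ and adjust $\sigma_i\in[0,1]$ to keep $a=a^\circ$. This is possible exactly when

$$a|_{\sigma_i=0}\le a^\circ\le a|_{\sigma_i=1}.$$

These two inequalities are affine in $q_j$, so they define a closed subinterval of $[0,1]$ that contains the current $q_j$. On this interval, $J=(J-\lambda a)+\lambda a^\circ$ is affine in $q_j$. We can therefore move to an endpoint without increasing $J$. At that endpoint, either $q_j\in\{0,1\}$, or one of the inequalities is tight and we take $\sigma_i\in\{0,1\}$.

Repeat this for each $j\ne i$, stopping as soon as $\sigma_i\in\{0,1\}$. No other entry of $\sigma$ changes, so we can treat the indices $i$ one after another. The process never increases $\Phi$, and it ends in one of two cases. Either, for some $i$, all $q_j$ with $j\ne i$ lie in $\{0,1\}$, or all $\sigma_i$ lie in $\{0,1\}$.

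**(d) At most one coordinate is random.** In the first case, P1 lets us drop all terms of (7) except the $i$-th. Also, $I_i\in\{0,1\}$. If $I_i=0$, then $b\in\{0,1\}$ and $\Phi(b,0,0)=0$.

If $I_i=1$, write $q=q_i$ and $\sigma=\sigma_i$. Then

$$b=q,\qquad u=\frac{\sigma(1-q)}r,\qquad v=\frac{(1-\sigma)q}r,\qquad a=\frac{kq+\sigma}r .$$

Expanding gives $u+kv=a-q\sigma$ and $ku+v=1-a-(1-q)(1-\sigma)$. For $a\in(0,1)$, P3 yields

$$\frac u{\alpha(a)}+\frac v{\beta(a)}\ge\frac{u+kv}a+\frac{ku+v}{1-a}=1+\frac{(a-q)(\sigma-a)}{a(1-a)}\ge1,$$

because $a$ lies between $q$ and $\sigma$. This is (4).

**(e) Two groups of coordinates.** In the second case, let $\mathcal I=\{i:\sigma_i=1\}$ and $d=|\mathcal I|$. Let $\zeta$ collect the coordinates in $\mathcal I$, and $\omega$ the others. Then (7) reads

$$u=\frac1r\sum_{i\in\mathcal I}\mathbb P(E_i^+\setminus E),\qquad v=\frac1r\sum_{i\notin\mathcal I}\mathbb P(E\setminus E_i^-).$$

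Condition on $\omega$ and write $s=\mathbb P(E\mid\omega)$. If $d\ge1$ and $s>0$, the Loomis–Whitney inequality gives $\prod_{i\in\mathcal I}\mathbb P(E_i^+\mid\omega)\ge s^{d-1}$. Append $r-d$ factors equal to $s$. The $r$ factors have product at least $s^{r-1}$, so their arithmetic mean is at least $s^\rho$. Subtracting $s$ gives

$$\frac1r\sum_{i\in\mathcal I}\mathbb P(E_i^+\setminus E\mid\omega)\ge\varphi(s).$$

This also holds if $d=0$ or $s=0$, because then $\varphi(s)=0$. Hence, $u\ge\mathbb E\,\varphi(\mathbb P(E\mid\omega))$.

The same argument, applied to $E^c\subseteq(E_i^-)^c$ for $i\notin\mathcal I$ after conditioning on $\zeta$, gives $v\ge\mathbb E\,\varphi(\mathbb P(E^c\mid\zeta))$. By P1 and Lemma A.3, $\Phi(b,u,v)\ge0$. ∎
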